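# Convex Order Determines the Cost of Inference-Time Distributional Control of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be steered by a reward on its whole output distribution, in order to diversify its samples or to calibrate them against data. Weighted particle methods for this problem are consistent, but it is not known how much computation the problem requires. We determine this cost, counted in runs of the sampler, for every Lipschitz reward on the law of a fixed number of linear features. At reward strength $\lambda$, the worst-case cost of a near-optimal sample is $e^{\lambda\Delta+o(\lambda)}$. Here $\Delta$ is the largest rate at which a mean-preserving spread lowers the concave envelope of the reward.

For concave rewards this gives a dichotomy. If the reward is increasing in convex order, then after a polynomial preparation one run per sample comes within $O(\log\lambda)$ of the optimum. Otherwise every method needs exponentially many runs to come within $o(\lambda)$. For increasing rewards on $k$ features, we also find the optimal cost of near-exact sampling, $\lambda^{(k-1)/2}$ up to logarithms. Finally, Wasserstein matching to a finite dataset is exponentially costly on a single coordinate, yet on all coordinates its cost is independent of both $\lambda$ and the dimension. All our samplers return independent, unweighted samples.

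## 1 Introduction

**Distributional-Reward Steering** Let $p$ be the output law of a pretrained diffusion model. Many uses of such a model concern the generated population rather than individual samples. Howard and Nüsken (2026) formulate these tasks as the maximisation of

$$J(\mu)=\lambda\,\mathcal R(T_\#\mu)-\mathrm{KL}(\mu\|p). \tag{1}$$

Here $T$ extracts features, $\mathcal R$ is a reward on their law, and $\lambda$ is the steering strength. For concave, differentiable rewards they construct a weighted interacting particle system, and prove that it converges to the maximiser as the number of particles grows.

**The Cost of Steering** Their result does not say how many particles are needed. The maximiser can be at KL divergence of order $\lambda$ from $p$, and importance sampling typically costs the exponential of this divergence (Chatterjee and Diaconis, 2018). Howard and Nüsken also point out that resampling duplicates particles, which works against diversity. We ask for which rewards these difficulties can be avoided, and what the best method pays when they cannot.

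**Convex Order** The answer depends on what happens to the reward when a point mass is replaced by a distribution with the same mean. Variance and mean pairwise distance never decrease under this operation, whereas a distance to a reference distribution can get worse. We show that this distinction separates polynomial from exponential cost. Diversity, in the sense of convex order, is exactly the tractable case.

**Contributions**

- We find the exact exponential rate of the worst-case cost of (1) for every Lipschitz reward on finitely many linear features (Theorem 3.2). Neither concavity nor differentiability is assumed.
- We give a sampler without weights or resampling that solves (1) to any accuracy. For rewards increasing in convex order, its cost per sample has the optimal power of $\lambda$ (Theorem 3.3).
- For each feature marginal and each target, in any dimension, we show that rejection from a mixture of linear tilts is minimax optimal, up to a factor depending only on the accuracy (Theorem 3.5).
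- We solve (1) for the full-dimensional Wasserstein reward at a cost that depends only on the number of reference points and the accuracy (Theorem 3.6).

## 2 Background: Steering with Calls to a Diffusion Sampler

**Calls** Let $p$ have bounded support in $\mathbb R^d$. For $t\ge0$ and $h\in\mathbb R^d$, define

$$p_{t,h}(\mathrm dx)\propto e^{\langle h,x\rangle-t|x|^2/2}\,p(\mathrm dx).$$

A *call* chooses $(t,h)$ and receives an independent sample from $p_{t,h}$. Each call is one run of an ideal diffusion sampler. For $t>0$, it runs the reverse process from the state $h/t$ at noise variance $1/t$. For $t=0$, it runs the whole process with the score $s_\sigma(x)$ at noise variance $\sigma^2$ replaced by $h+s_\sigma(x+\sigma^2h)$ (Moitra et al., 2026a). Algorithms may choose their calls adaptively, and we count only calls.

**Features and Rewards** The map $T:\mathbb R^d\to\mathbb R^k$ is linear. The law $q=T_\#p$ is supported in a known compact convex subset $K$ of the unit ball. In the lower bounds, $T$ is the projection onto the first $k$ coordinates.

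The reward $\mathcal R:\mathcal P(K)\to\mathbb R$ is known and is 1-Lipschitz for the Wasserstein distance $W_1$. We take $\lambda\ge2$ and write $J^*=\sup J$. For $\theta\in\mathbb R^k$, set

$$p_\theta=p_{0,T^\top\theta},\qquad q_\theta=T_\#p_\theta,\qquad \Lambda(\theta)=\log\int e^{\langle\theta,z\rangle}q(\mathrm dz).$$

The mean of a measure $\tau$ is written $\bar\tau$. Constants $C$ are universal, and constants $C_k$ depend only on $k$.

**Samplers** A sampler has two stages. The *preparation* makes at most $P$ calls and builds a *generator*. The generator makes further calls and returns one point, so repeated runs give independent samples from some law $\hat\mu$.

We speak of a *$(P,Q,\varepsilon)$-sampler for $p$* if the following holds with probability at least $3/4$ over the preparation: the generator makes at most $Q$ calls on average, and $J(\hat\mu)\ge J^*-\varepsilon$.

For a concave reward with maximiser $\mu^*$, a small gap means accurate sampling:

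$$\mathrm{KL}(\hat\mu\|\mu^*)\le J^*-J(\hat\mu). \tag{2}$$

To see this, put $\mu_s=(1-s)\mu^*+s\hat\mu$. Then $J^*\ge J(\mu_s)\ge(1-s)J^*+sJ(\hat\mu)+s\,\mathrm{KL}(\hat\mu\|\mu_s)$, and we let $s\to0$.

## 3 The Cost of Inference-Time Distributional Control

### 3.1 The Convex-Order Defect

Write $\mu\preceq\nu$ if $\mu(f)\le\nu(f)$ for every continuous convex $f$. A reward is *increasing* if $\mu\preceq\nu$ implies $\mathcal R(\mu)\le\mathcal R(\nu)$. We measure the failure of this property by the *defect*

$$\Delta(\mathcal R)=\sup_{\mu,\tau\in\mathcal P(K),\ 0<s\le1}\ \frac{\mathcal R\big((1-s)\mu+s\delta_{\bar\tau}\big)-\mathcal R\big((1-s)\mu+s\tau\big)}{s}\ \in[0,2]. \tag{3}$$

We also use the concave envelope

$$\mathcal R^{\mathrm c}(\mu)=\sup\Big\{\sum_i\alpha_i\mathcal R(\mu_i):\ \mu=\sum_i\alpha_i\mu_i\Big\},$$

where the supremum is over finite mixtures.

**Proposition 3.1 (Properties of the defect).**

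1. *$\Delta(\mathcal R)=0$ if and only if $\mathcal R$ is increasing.*
2. *If $\mathcal R$ has a jointly continuous first variation $\Psi$, then $\Delta(\mathcal R)=\sup_{\mu,\tau}\{\Psi(\bar\tau,\mu)-\int\Psi(z,\mu)\,\tau(\mathrm dz)\}$.*
3. *The envelope $\mathcal R^{\mathrm c}$ is concave and 1-Lipschitz.*

Thus the defect is the greatest height of a mean-field potential $\Psi(\cdot,\mu)$ above its convex envelope.

### 3.2 Optimal Cost

Our main result identifies the exponential rate of the cost.

**Theorem 3.2 (The Cost Exponent).** *Let $\Delta^{\mathrm c}=\Delta(\mathcal R^{\mathrm c})$.*

*(a) There is an algorithm which, for every $d$ and $p$, is a $(P,P,C_k\log\lambda)$-sampler with $P=\lambda^{C_k}e^{\lambda\Delta^{\mathrm c}}$.*

*(b) Let $0\le c<\Delta^{\mathrm c}$. There are $\gamma,\lambda_0>0$ such that the following holds for all $\lambda\ge\lambda_0$ and $P\ge1$. No algorithm is a $(P,e^{\lambda c},\gamma\lambda)$-sampler for all $p$ supported in $K\times\{-1,0,1\}^m$, where $m=\lceil C(\lambda+\log P)\rceil$.*

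Returning base samples has gap at most $2\lambda$. Below the critical rate, the worst-case gap therefore has the same order as with no steering at all. Part (b) concerns the cost of each sample, and holds even after an exponentially long preparation.

The next result gives arbitrary accuracy and determines the polynomial factor. Put $A_1(\lambda)=\log\lambda$, and $A_k(\lambda)=\lambda^{(k-1)/2}$ for $k\ge2$.

**Theorem 3.3 (Near-Exact Sampling).**

*(a) For each $\varepsilon\in(0,1)$ there is an algorithm which, for every $d$ and $p$, is a $(P,Q,\varepsilon)$-sampler with*

$$P=(\lambda/\varepsilon)^{C_k}e^{\lambda\Delta(\mathcal R)},\qquad Q=C_kA_k(\lambda)\,e^{\lambda\Delta(\mathcal R)}.$$

*(b) Let $k\ge2$, let $K$ be the unit ball, and take the increasing reward $\mathcal R(\mu)=\int|z|\,\mathrm d\mu$. For large $\lambda$ and any $P\ge1$, a $(P,Q,1/18)$-sampler for all the laws in Theorem 3.2(b) must have*

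$$Q\ge C_k^{-1}(\lambda/\log\lambda)^{(k-1)/2}.$$

**Corollary 3.4 (Dichotomy).** *For a concave reward, exactly one of the following holds.*

1. *The reward is increasing. After a preparation polynomial in $\lambda$, one call per sample achieves gap $C_k\log\lambda$. After a preparation polynomial in $\lambda/\varepsilon$, an average of $C_kA_k(\lambda)$ calls per sample achieves $\mathrm{KL}(\hat\mu\|\mu^*)\le\varepsilon$.*
2. *The reward is not increasing, and a gap of $o(\lambda)$ requires $e^{\Omega(\lambda)}$ calls per sample in the worst case.*

### 3.3 Results in Arbitrary Feature Dimension

The results above take the worst case over $q$, but the cost can also be found for each $q$ separately. By the chain rule for KL, every maximiser of (1) has the form

$$p^\sigma(\mathrm dx)=\frac{\mathrm d\sigma}{\mathrm dq}(Tx)\,p(\mathrm dx)$$

for some $\sigma\ll q$. Fix $q$ and $\sigma$, and give both to the algorithm. Let $Q_\delta$ be the least budget $Q\ge1$ with which $p^\sigma$ can be sampled to worst-case total variation error below $\delta$. The worst case is over all $d$ and all $p$ with feature marginal $q$.

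For a finitely supported probability measure $\rho$ on $\mathbb R^k$, put $q_\rho=\int q_\theta\,\rho(\mathrm d\theta)$. Define

$$\mathcal E(B)=\inf_\rho\,(\sigma-Bq_\rho)_+(K),\qquad B_\delta=\inf\{B\ge1:\mathcal E(B)<\delta\}.$$

So $B_\delta$ is the total mass of linear tilts needed to cover all but $\delta$ of the target.

**Theorem 3.5 (Mixtures of Linear Tilts are Optimal).** *For every $k$, $q$, $\sigma\ll q$ and $\delta\in(0,1/2]$,*

$$B_\delta/4\ \le\ Q_\delta\ \le\ \lceil4B_\delta\log(1/\delta)\rceil.$$

Our lower bounds use coordinates that the reward does not see. When there are none, matching a dataset can become easy.

**Theorem 3.6 (Wasserstein Steering).** *Let $\nu=\frac1n\sum_{j=1}^n\delta_{y_j}$ on $\mathbb R^d$, and let $\mu^*$ maximise $-\frac\lambda2W_2^2(\mu,\nu)-\mathrm{KL}(\mu\|p)$. For $\varepsilon\in(0,1/2)$, there is a preparation of $(n/\varepsilon)^C$ non-adaptive calls which, with probability at least $3/4$, builds a generator with $\mathrm{TV}(\hat\mu,\mu^*)\le\varepsilon$ and at most $2n$ calls on average.*

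These bounds do not depend on $\lambda$, on $d$, or on the size of the support of $p$.

### 3.4 Method

The sampler rests on a structural fact. The log-density ratio of an optimiser lies within $\lambda\Delta(\mathcal R)$ of a convex function (Lemma C.1). The tangent planes of this function define linear tilts, and each linear tilt costs one call.

> **Algorithm 1: Survey, Solve, Generate**
>
> 1. **Survey.** Partition $K$ into small cells. Call $p_\theta$ for $\theta$ on a grid in the ball of radius $\lambda$. Estimate the base probability of each cell that is visited often enough.
> 2. **Solve.** Maximise the discretised objective over those cells.
> 3. **Generate.** Propose from linear tilts, and accept or reject to obtain the optimised law.

The survey depends on the reward only through a bound on its defect. For a concave reward, the second step is a finite-dimensional concave programme. Appendix B specifies the parameters.

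## 4 Examples

Rewards below are rescaled to be 1-Lipschitz where necessary.

**Diversity** The variance, $\log\det(I+\mathrm{Cov}_\mu)$, and $\iint|z-z'|^a\,\mathrm d\mu\,\mathrm d\mu$ for $a\ge1$ are all increasing. So is every Lipschitz function of the mean. These rewards have polynomial cost, however far their optimisers are from the base law.

**Gaussian Repulsion** The concave reward $-\iint e^{-|z-z'|^2/2b^2}\,\mathrm d\mu\,\mathrm d\mu$ is the mean-field form of the Gaussian-kernel potential in particle guidance (Corso et al., 2024). Its first variations are all convex on $K$ exactly when $b\ge\operatorname{diam}K$. Its worst-case cost is therefore polynomial for these bandwidths and exponential for all smaller ones.

**Calibration** Let $\mathcal R=-D(\cdot,\nu)$, where $D$ is nonnegative, Lipschitz and convex in its first argument, and vanishes only at $\nu$. If $\nu$ charges the interior of $K$, a small spread of $\nu$ lowers the reward. The cost is then exponential. This covers Gaussian-kernel MMD and $W_2^2$, already for $k=1$.

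**Calibration of Conditional Means** Every reward has a tractable relaxation,

$$\mathcal R^\uparrow(\mu)=\max_{\sigma\preceq\mu}\mathcal R(\sigma).$$

This reward is increasing and is at least $\mathcal R$. It is also 1-Lipschitz. Indeed, if $Y=\mathbb E[Z\mid Y]$ and $Z'$ is coupled with $Z$, then $\mathbb E|Y-\mathbb E[Z'\mid Y]|\le\mathbb E|Z-Z'|$.

Theorem 3.3 therefore produces, at polynomial cost, a law $\hat\mu$ and some $\sigma\preceq T_\#\hat\mu$ with

$$\lambda\mathcal R(\sigma)-\mathrm{KL}(\hat\mu\|p)\ge J^*-\varepsilon.$$

The optimal value is thus attainable when the reward is applied to suitable conditional means of the features.

## 5 Discussion

**Limitations** The upper bounds assume that calls are accurate at the tilts used. These can send the sampler to states that are rare under $p$, where a learned network may be poor. The lower bounds are worst-case statements. They extend to approximate denoisers (Remark C.6), but not to scores supplied with unlimited precision.

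The survey has cost exponential in $k$. For a non-concave reward, the solve step may be expensive even though it makes no calls. We report no numerical experiments.

**Conclusion and Future Directions** The cost of distributional control is set by the response of the reward to mean-preserving spreads. This gives a criterion for designing rewards, and a sampler with the optimal exponent when the criterion fails. It remains to find the optimal preparation cost, and to identify natural assumptions on the base model under which calibration becomes polynomial.

# Appendix

Appendix A discusses earlier work, Appendix B specifies the survey, and Appendix C contains the proofs.

## A Background

### A.1 Related Work

**Distributional Rewards** The objective (1) and its mean-field description come from Howard and Nüsken (2026). Their convergence theorem is qualitative. We are not aware of an earlier characterisation of the cost for general distributional rewards.

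**Pointwise Rewards** Gupta et al. (2024) and Bruna and Han (2024) prove hardness results for posterior sampling with diffusion priors. Moitra et al. (2026a) show that linear tilts are tractable. They also prove hardness for a rank-one concave quadratic reward with exponentially large coefficients.

The closest algorithmic work is Moitra et al. (2026b), who use linear tilts to steer towards low-dimensional convex pointwise rewards. The idea of building samplers from this primitive is theirs. Their reward class corresponds to linear $\mathcal R$ with zero defect. Our results cover arbitrary rewards on measures, prove the converse, and determine both the exponential rate and the polynomial power. Our lower bounds are unconditional, but concern calls rather than exact scores.

**Tools from Other Areas** Several ingredients have classical antecedents.

- The link between convex order and convex first variations goes back to Machina (1982).
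- The survey is a form of umbrella sampling (Torrie and Valleau, 1977).
- Theorem 3.5 is related to the analysis of rejection from a single proposal by Block and Polyanskiy (2023).
- Lemma C.4 uses the packing device of Dudley (1974) and Bronshtein and Ivanov (1975). Its one-dimensional precursor is due to Erdős and Kővári (1956).
- Theorem 3.6 uses the estimator of Shirts and Chodera (2008). Its stability step is analogous to an estimate of Bansil and Kitagawa (2022).

## B Implementation Details

**Discretisation** The survey takes parameters $D\ge0$ and $\eta\le\eta_0/\lambda$, where $\eta_0$ is a sufficiently small universal constant. Partition $K$ into $N\le(C_k/\eta)^k$ Borel cells $K_a$ of diameter at most $\eta$. Choose $z_a\in K_a$, and write $q_a=q(K_a)$.

Identify a probability vector $w$ with $\sum_aw_a\delta_{z_a}$. For a nonzero vector $v\ge0$, define

$$J_v(w)=\lambda\mathcal R(w)-\sum_aw_a\log(w_a/v_a).$$

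Let $p^w=\sum_aw_a\,p(\cdot\mid Tx\in K_a)$. Data processing and the Lipschitz property give

$$J^*\le\max J_q+\lambda\eta,\qquad J(p^w)\ge J_q(w)-\lambda\eta. \tag{4}$$

**The Survey** Let $\Theta$ be a 1-net of the ball of radius $\lambda$, with $|\Theta|\le(3\lambda)^k$. Put $\pi=\eta e^{-\lambda D}/N$.

For each $\theta\in\Theta$, call $p_\theta$ a total of $\lceil C\eta^{-2}\pi^{-1}\log(2N|\Theta|)\rceil$ times, and record the cell frequencies $f_{\theta,a}$. Let $S$ be the set of cells $a$ for which $f_{\theta_a,a}\ge2\pi$ for some $\theta_a\in\Theta$.

To estimate $\Lambda(\theta)$, draw $s$ uniformly from $[0,1]$ and call $X\sim p_{s\theta}$. The variable $\langle\theta,TX\rangle$ has mean $\Lambda(\theta)$ and lies in $[-\lambda,\lambda]$. Let $\hat\Lambda(\theta)$ be the average of $\lceil C\lambda^2\eta^{-2}\log(2|\Theta|)\rceil$ copies. Finally, set

$$\hat q_a=f_{\theta_a,a}\,e^{\hat\Lambda(\theta_a)-\langle\theta_a,z_a\rangle}\quad(a\in S),\qquad \hat q_a=0\quad(a\notin S).$$

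The survey uses at most $(\lambda/\eta)^{C_k}e^{\lambda D}$ calls. The solve step returns a maximiser $\hat w$ of $J_{\hat q}$.

**Lemma B.1.** *With probability at least $7/8$, both of the following hold.*

*(S1) For $a\in S$, we have $q_{\theta_a}(K_a)\ge\pi$ and $|\log(\hat q_a/q_a)|\le C\lambda\eta$.*

*(S2) For $a\notin S$ and every convex $\lambda$-Lipschitz $\varphi:\mathbb R^k\to\mathbb R$, we have $\int_{K_a}e^\varphi\,\mathrm dq\le C\pi\int e^\varphi\,\mathrm dq$.*

*Proof.* By the Chernoff and Hoeffding inequalities, with probability at least $7/8$,

$$|f_{\theta,a}-q_\theta(K_a)|\le\eta\max\{q_\theta(K_a),\pi\},\qquad|\hat\Lambda(\theta)-\Lambda(\theta)|\le\eta$$

for all $\theta\in\Theta$ and all $a$. Since $\langle\theta_a,z\rangle$ varies by at most $\lambda\eta$ on a cell, (S1) follows.

If $a\notin S$, then $q_\theta(K_a)\le3\pi$ for $\theta\in\Theta$. Tilts whose parameters are within distance 1 have density ratio at most $e^2$. Hence $q_\theta(K_a)\le3e^2\pi$ for all $|\theta|\le\lambda$.

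Let $\ell$ be a tangent plane to $\varphi$ at $z_a$, with slope $\theta$. Then $\ell\le\varphi$ everywhere, and $\varphi\le\ell+1$ on $K_a$. Therefore

$$\int_{K_a}e^\varphi\,\mathrm dq\le e\,q_\theta(K_a)\int e^\ell\,\mathrm dq\le3e^3\pi\int e^\varphi\,\mathrm dq.\qquad\square$$

## C Proofs

### C.1 Proof of Proposition 3.1

1\) An increasing reward has zero defect, because $\delta_{\bar\tau}\preceq\tau$.

Conversely, suppose the defect is zero and $\mu\preceq\nu$. By Strassen (1965), there are $Z\sim\mu$ and $Z'\sim\nu$ with $\mathbb E[Z'\mid Z]=Z$. Take a finite partition of $K$. Let $\alpha_i$ be the probability that $Z$ lies in cell $i$, and let $\tau_i$ be the law of $Z'$ given this event. Spreading the atoms one at a time gives

$$\mathcal R\Big(\sum_i\alpha_i\delta_{\bar\tau_i}\Big)\le\mathcal R\Big(\sum_i\alpha_i\tau_i\Big)=\mathcal R(\nu).$$

The left side tends to $\mathcal R(\mu)$ as the mesh tends to zero.

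2\) Integrating the first variation along the segment in (3) bounds $\Delta$ above by the stated supremum. Letting $s\to0$ in (3) gives the reverse inequality.

3\) Concavity is immediate. Let $\mu=\sum_i\alpha_i\mu_i$, and let the Markov kernel $\Gamma$ transport $\mu$ optimally to $\nu$. Then $\nu=\sum_i\alpha_i\mu_i\Gamma$ and $\sum_i\alpha_iW_1(\mu_i,\mu_i\Gamma)\le W_1(\mu,\nu)$. Hence $\mathcal R^{\mathrm c}(\nu)\ge\mathcal R^{\mathrm c}(\mu)-W_1(\mu,\nu)$. $\square$

### C.2 Proof of Theorem 3.2(a)

**Lemma C.1 (Optimisers are nearly log-convex).** *Let $w$ maximise $J_v$. There is a convex $\lambda$-Lipschitz function $\varphi$ on $\mathbb R^k$ such that, whenever $v_a>0$,*

$$\varphi(z_a)\le\log(w_a/v_a)\le\varphi(z_a)+\lambda\Delta(\mathcal R).$$

*Proof.* The entropy has infinite slope at zero and $\mathcal R$ is Lipschitz. Hence $w_a>0$ whenever $v_a>0$. Put $\psi_a=\log(w_a/v_a)$, and let $\tau$ be a probability vector on the support of $v$.

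For small $s>0$, we can pass from $w$ to $w+s(\tau-\delta_{z_a})$ in two steps. First move mass $s$ from $z_a$ to $\bar\tau$, then spread it according to $\tau$. This lowers $\mathcal R$ by at most $s|z_a-\bar\tau|+s\Delta(\mathcal R)$. The KL term changes by $s(\tau(\psi)-\psi_a)+o(s)$. Optimality of $w$ therefore implies

$$\psi_a\le\tau(\psi)+\lambda|z_a-\bar\tau|+\lambda\Delta(\mathcal R).$$

Define $\varphi(z)=\min_\tau\{\tau(\psi)+\lambda|z-\bar\tau|\}$. It is $\lambda$-Lipschitz, and it is convex as a partial minimum of a jointly convex function. The display gives the upper bound in the lemma. The choice $\tau=\delta_{z_a}$ gives the lower bound. $\square$

**Lemma C.2 (Discarded cells are negligible).** *If $\Delta(\mathcal R)\le D$ and (S2) holds, then*

$$\max J_{q\mathbf 1_S}\ge\max J_q-C(\lambda\eta+\sqrt\eta).$$

*Proof.* Let $w$ maximise $J_q$, and take $\varphi$ from Lemma C.1. Since $\varphi$ varies by at most 1 on a cell,

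$$\int e^\varphi\,\mathrm dq\le e\sum_aq_ae^{\varphi(z_a)}\le e.$$

For $a\notin S$, property (S2) gives $w_a\le e^{\lambda D+1}\int_{K_a}e^\varphi\,\mathrm dq\le C\eta/N$. Thus the discarded mass $\zeta=w(S^c)$ is at most $C\eta$.

Let $w'$ be $w$ conditioned on $S$. Then $\mathcal R(w')\ge\mathcal R(w)-2\zeta$. With $H$ denoting binary entropy,

$$(1-\zeta)\,\mathrm{KL}(w'\|q)\le\mathrm{KL}(w\|q)+H(\zeta).$$

Here $H(\zeta)\le2\sqrt\zeta$. Also $\mathrm{KL}(w\|q)\le2\lambda$, because $J_q(w)\ge J_q(q)$. Combining these bounds proves the lemma. $\square$

**Lemma C.3 (Passing to the envelope).** *Let $J_v^{\mathrm c}$ be the discretised objective for $\mathcal R^{\mathrm c}$. Then*

$$\max J_v\le\max J^{\mathrm c}_v\le\max J_v+\log N.$$

*Proof.* The first inequality holds because $\mathcal R\le\mathcal R^{\mathrm c}$.

For the second, let $w=\sum_i\alpha_iw^i$ with all $\alpha_i>0$. Each $w^i$ is supported within the support of $w$. The objective is the sum of the reward term, the linear term $\sum_aw_a\log v_a$, and an entropy lying in $[0,\log N]$. Hence

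$$\lambda\sum_i\alpha_i\mathcal R(w^i)-\sum_aw_a\log(w_a/v_a)\le\sum_i\alpha_iJ_v(w^i)+\log N.$$

Take the supremum over decompositions and over $w$. $\square$

*Proof of Theorem 3.2(a).* Run the survey with $\eta=\eta_0/\lambda$ and $D=\Delta^{\mathrm c}$, and assume (S1) and (S2). Lemma C.3, together with Lemma C.2 applied to $\mathcal R^{\mathrm c}$, gives

$$\max J_{q\mathbf 1_S}\ge\max J^{\mathrm c}_{q\mathbf 1_S}-\log N\ge\max J_q-\log N-C.$$

By (S1), the objectives $J_{\hat q}$ and $J_{q\mathbf 1_S}$ differ by at most $C\lambda\eta$. Then (4) yields $J(p^{\hat w})\ge J^*-C_k\log\lambda$.

The generator draws $a\sim\hat w$ and calls $p_{\theta_a}$ repeatedly. It accepts a draw with feature $z$ with probability

$$\mathbf 1_{K_a}(z)\,e^{-\langle\theta_a,z-z_a\rangle-1}.$$

The output has law exactly $p^{\hat w}$. By (S1), the expected number of calls is at most $e^2/\pi$. $\square$

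### C.3 Proof of Theorem 3.3(a)

A faster generator needs a proposal that is uniformly close to $e^\varphi$. Approximating $\varphi$ can take about $\lambda^{k/2}$ tangent planes, but fewer of them matter at any one point.

**Lemma C.4 (Tangent planes with small overlap).** *Let $\varphi:\mathbb R^k\to\mathbb R$ be convex and $\lambda$-Lipschitz. There are at most $C_k\lambda^{k/2}$ tangent planes $\ell_j$ such that, on $K$,*

$$e^{\varphi-1}\le\sum_je^{\ell_j}\le C_kA_k(\lambda)\,e^\varphi.$$

*Proof.* Choose the planes greedily. While some $z_j\in K$ satisfies $\varphi(z_j)-\ell_i(z_j)>1$ for all $i<j$, add a tangent plane $\ell_j$ at $z_j$, with slope $\theta_j$.

For $i<j$, we have $\langle z_j-z_i,\theta_j-\theta_i\rangle>1$. Since $|x+y|^2\ge4\langle x,y\rangle$, the points $\theta_j+\lambda z_j$ are $2\sqrt\lambda$-separated. They lie in the ball of radius $2\lambda$, so the procedure stops after at most $C_k\lambda^{k/2}$ steps. At that point the lower bound holds.

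**Grouping the planes.** Fix a point of $K$. Translate it to the origin, and subtract a constant so that $\varphi(0)=0$. Then $|z_j|\le2$ and $\ell_j(0)=-\varphi^*(\theta_j)\le0$, where $\varphi^*$ is the convex conjugate.

Say that $j$ has level $l\in\{0,1,\dots\}$ if $l/8\le\varphi^*(\theta_j)<(l+1)/8$. For $i<j$ at the same level,

$$\langle z_j,\theta_j-\theta_i\rangle>\tfrac78,\qquad\langle z_i,\theta_i-\theta_j\rangle\ge-\tfrac18. \tag{5}$$

The first inequality gives $|z_j|>7/(16\lambda)$. Apart from the first index at each level, every $j$ therefore satisfies $r/2<|z_j|\le r$ for some power of two $r\in[1/(4\lambda),2]$.

**Counting one group.** Fix $l$ and $r$. For $j$ in this group, put $e_j=z_j/|z_j|$ and $v_j=\theta_j+\lambda e_j$. By (5), $\langle e_j-e_i,\theta_j-\theta_i\rangle\ge1/(2r)$. Hence

$$|v_i-v_j|^2\ge2\lambda/r.$$

The convex set $B=\{\varphi^*\le(l+1)/8\}$ lies in the ball of radius $\lambda$ and contains each $\theta_j$ of the group. For $\theta\in B$, Young's inequality gives $\langle z_j,\theta-\theta_j\rangle\le1/8$, so $\langle e_j,\theta-\theta_j\rangle\le1/(4r)$. It follows that

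$$\lambda-\frac1{4r}\le\operatorname{dist}(v_j,B)\le\lambda.$$

Put $s=\frac12\sqrt{\lambda/r}$, so that $1/(4r)\le s\le\lambda$. The balls of radius $s$ around the $v_j$ are disjoint. They lie in the shell

$$\{v:\ \lambda-2s\le\operatorname{dist}(v,B)\le\lambda+s\}.$$

This shell has volume at most $C_ks\lambda^{k-1}$. For $s\le\lambda/4$, this follows from the coarea formula, since each level set bounds a convex subset of the ball of radius $3\lambda$. For $s>\lambda/4$, the volume of that ball is already a sufficient bound.

The group therefore has at most $C_k(\lambda/s)^{k-1}\le C_k(\lambda r)^{(k-1)/2}$ members. Summing over $r$, each level has at most $C_kA_k(\lambda)$ members. A plane at level $l$ contributes at most $e^{-l/8}$ at the origin, and summing over $l$ proves the upper bound. $\square$

*Proof of Theorem 3.3(a).* Write $\Delta=\Delta(\mathcal R)$. Run the survey with $D=\Delta$ and $\eta=\eta_0\varepsilon^2/\lambda^2$. By (4), (S1) and Lemma C.2,

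$$J(p^{\hat w})\ge J^*-\varepsilon/2.$$

Put $\psi(z)=\log(\hat w_a/\hat q_a)$ on each retained cell $K_a$, and $\psi=-\infty$ elsewhere. Apply Lemma C.1 with $v=\hat q$ to obtain $\varphi$, and take the planes $\ell_j$ of Lemma C.4.

Estimate each $Z_j=\int e^{\ell_j}\,\mathrm dq$ by the method used for $\Lambda$ in Appendix B. With probability at least $7/8$, and within the stated preparation budget, every estimate $\hat Z_j$ is correct to a factor $e^{\pm\eta}$.

The generator chooses $j$ with probability proportional to $\hat Z_j$ and calls $p_{\theta_j}$. It accepts a draw with feature $z$ with probability

$$\frac{e^{\psi(z)-\lambda\Delta-2}}{\sum_ie^{\ell_i(z)}}\le1,$$

and otherwise starts again.

**Cost.** The proposal density relative to $p$ is within a factor $e^{\pm2\eta}$ of $\sum_je^{\ell_j}/\sum_jZ_j$. By (S1), $\int e^\psi\,\mathrm dq\ge1/2$. The expected number of calls is therefore at most

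$$Ce^{\lambda\Delta}\sum_jZ_j\le C_ke^{\lambda\Delta}A_k(\lambda)\int e^\varphi\,\mathrm dq.$$

The retained cells contribute at most $C$ to the last integral, by Lemma C.1 and (S1). The other cells contribute at most a fraction $CN\pi\le1/2$ of it, by (S2). So the integral is at most $C$.

**Accuracy.** The output law $\hat\mu$ has density within a factor $e^{\pm C\lambda\eta}$ of that of $p^{\hat w}$. Since $J(p^{\hat w})\ge J(p)-1$, we have $\mathrm{KL}(p^{\hat w}\|p)\le2\lambda+1$. Consequently

$$\int\Big|\log\frac{\mathrm dp^{\hat w}}{\mathrm dp}\Big|\,\mathrm dp^{\hat w}\le2\lambda+2.$$

Replacing $p^{\hat w}$ by $\hat\mu$ thus changes $J$ by at most $C\lambda^2\eta\le\varepsilon/2$. $\square$

### C.4 A Hiding Lemma

All the lower bounds use one construction. Fix $q\in\mathcal P(K)$ and a measurable $f:K\to[0,1]$, and put $\alpha=\sup_\theta q_\theta(f)$.

Let $\omega$ be uniform on $\{-1,0,1\}^m$, and draw independent *codes* $U_1,\dots,U_M$ from $\omega$. Define

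$$p=\big((1-f)q\big)\otimes\omega+\frac1M\sum_{i=1}^M(fq)\otimes\delta_{U_i}. \tag{6}$$

Its feature marginal is $q$. A point is *new* if its last $m$ coordinates equal a code that appeared in no answer during the preparation.

**Lemma C.5.** *There is a universal $\kappa<1$ with the following property. Suppose an algorithm knows $q$ and $f$, and makes at most $Q\ge1$ calls after its preparation. Then, averaging over the codes,*

$$\mathbb P(\text{the output is new})\le4Q\alpha+M(2Q+1)\kappa^m.$$

*Proof.* We may assume $\alpha\le1/4$. Fix $i$, and consider a call $(t,(\theta,h))$ that is independent of $U_i$. Let $G=\mathrm d\omega_{t,h}/\mathrm d\omega$.

Let $\beta$ be the probability that the answer comes from the $i$-th hidden component of (6). Compare this component with the first term of (6), and use $e^{-t/2}\le e^{-t|z|^2/2}\le1$. This gives

$$\beta\le\min\Big\{1,\ \frac{e^{t/2}\alpha}{(1-\alpha)M}\,G(U_i)\Big\}.$$

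**The case $t\le1$.** Since $\mathbb E\,G(U_i)=1$, we have $\mathbb E\beta\le4\alpha/M$.

**The case $t\ge1$.** Put $s=1/(2t)$. Then $\beta\le e^{1/4}G(U_i)^s$.

The variable $G(U_i)$ is a product of $m$ independent factors. Factor $j$ takes three equally likely values, with mean one, proportional to $e^{-h_j-t/2}$, $1$ and $e^{h_j-t/2}$. The smallest of them is at most $a_t=3/(2+e^{t/2})<1$. By concavity of $x^s$, the $s$-th moment of the factor is at most

$$\kappa(t)=\frac13a_t^s+\frac23\Big(\frac{3-a_t}2\Big)^s.$$

This function of $t$ is continuous, and it is below one by strict concavity. Its limit at infinity is $(2+e^{-1/4})/3<1$. Hence $\kappa=\sup_{t\ge1}\kappa(t)$ lies in $(1/3,1)$, and $\mathbb E\beta\le2\kappa^m$.

**Adaptive calls.** Run the algorithm on the model obtained by deleting component $i$ and renormalising. This entire run is independent of $U_i$. It can be coupled with the true run so that the two agree until the true run first draws from component $i$.

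If the true output is new and has code $U_i$, then one of two events occurs. Either the runs first separate during the last $Q$ calls, or the run without component $i$ outputs $U_i$. Their total probability is at most

$$Q\big(4\alpha/M+2\kappa^m\big)+3^{-m}.$$

Summing over $i$ proves the lemma. $\square$

### C.5 Proof of Theorem 3.2(b)

**A supporting potential.** Choose $c<c'<c''<\Delta^{\mathrm c}$. By continuity, the quotient in (3) for $\mathcal R^{\mathrm c}$ exceeds $c''$ for some $s<1$ and finitely supported $\mu,\tau$. We may also assume that the support $F$ of $\mu$ contains $z_0=\bar\tau$ and the support of $\tau$.

The measure $w^0=(1-s)\mu+s\tau$ lies in the relative interior of $\mathcal P(F)$. By concavity, there is $V:F\to\mathbb R$ with

$$\mathcal R^{\mathrm c}(w)\le w(V)\quad\text{for all }w\in\mathcal P(F),\qquad\mathcal R^{\mathrm c}(w^0)=w^0(V).$$

Testing this at $(1-s)\mu+s\delta_{z_0}$ gives $V(z_0)-\tau(V)>c''$. Conditioning $\tau$ to avoid $z_0$ preserves its mean and does not decrease this difference. From now on we use the conditioned $\tau$.

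**The base model.** Put $b=c''-c'$ and $a=w^0(z_0)>0$. Define

$$q(z)=Z^{-1}\exp\big(-\lambda V(z)+\lambda b\,\mathbf 1_{z=z_0}\big),\qquad z\in F.$$

A sum of positive terms is at least their $\tau$-weighted geometric mean. Since $\bar\tau=z_0$, every $\theta$ satisfies

$$q_\theta(z_0)\le\frac{q(z_0)e^{\langle\theta,z_0\rangle}}{\exp\big(\tau(\log q)+\langle\theta,\bar\tau\rangle\big)}\le e^{-\lambda c'}.$$

Use (6) with $f=\mathbf 1_{\{z_0\}}$ and $M=\lceil Pe^{\lambda b}\rceil$. The codes are distinct except with probability at most $M^23^{-m}$.

**A good generator must find new codes.** Suppose the codes are distinct. Split the part of the support above $z_0$ into the new points, $E_{\rm new}$, and the rest, $E_{\rm old}$. At most $P$ codes have been seen, so

$$p(E_{\rm old})\le e^{-\lambda V(z_0)}/Z,\qquad p(E_{\rm new})\le e^{-\lambda V(z_0)+\lambda b}/Z.$$

Apply data processing to the resulting $|F|+1$ cells, and use $\mathcal R(w)\le w(V)$. For every law $\hat\mu$,

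$$J(\hat\mu)\le\lambda b\,\hat\mu(E_{\rm new})+\log(|F|+1)-\log Z.$$

On the other hand, Lemma C.3 on the set $F$, evaluated at $w^0$, gives

$$J^*\ge\lambda ba-\log|F|-\log Z.$$

Take $\gamma=ab/4$. For large $\lambda$, a gap of at most $\gamma\lambda$ forces $\hat\mu(E_{\rm new})\ge a/2$.

Suppose a $(P,e^{\lambda c},\gamma\lambda)$-sampler exists. Stop its generator after $Q'=\lceil4e^{\lambda c}/a\rceil$ calls. By Markov's inequality, the truncated algorithm outputs a new point with probability at least $(1-M^23^{-m})\,3a/16$.

Lemma C.5 bounds the same probability by $4Q'e^{-\lambda c'}+M(2Q'+1)\kappa^m$. If the constant in the definition of $m$ is large enough, this bound and $M^23^{-m}$ both tend to zero as $\lambda\to\infty$, uniformly in $P$. This is a contradiction. $\square$

**Remark C.6 (Approximate denoisers).** Suppose the algorithm may also request the moments of $p_{t,h}$ up to a fixed order, at the price of one call. These moments give the denoiser and its derivatives. Suppose it must tolerate arbitrary errors of size $e^{-o(\lambda)}$ in each moment, and that $P\le e^{O(\lambda)}$.

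Then Theorem 3.2(b) still holds. By Hoeffding's inequality, each request can be answered by an empirical average of $e^{o(\lambda)}$ calls. All answers in the truncated run are accurate with probability $1-o(1)$. The proof above therefore applies with $P$ and $Q'$ multiplied by $e^{o(\lambda)}$.

### C.6 Proof of Theorem 3.3(b)

Let $\sigma_r$ be uniform on the sphere of radius $r=1/\log\lambda$, and let $\sigma_1$ be uniform on the unit sphere. Take

$$q\propto e^{-\lambda|z|}\,(\delta_0+\sigma_r+\sigma_1).$$

The optimiser gives mass $1/3$ to each of the three parts. Let $f$ be the indicator of the middle sphere.

The function $\Phi(x)=\int e^{xz_1}\sigma_1(\mathrm dz)$ is increasing on $[0,\infty)$. By Laplace's method, it is within a factor $C_k$ of $e^x(1+x)^{-(k-1)/2}$. With $g(s)=e^{-\lambda s}\Phi(s|\theta|)$, we have

$$q_\theta(f)=\frac{g(r)}{1+g(r)+g(1)}.$$

If $|\theta|\le\lambda+k\log\lambda$, then $g(r)\le C_k(\lambda r)^{-(k-1)/2}$. Otherwise, since $r\le1/2$,

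$$g(r)/g(1)\le C_k\,r^{-(k-1)/2}\lambda^{-k/2}.$$

Thus $\alpha\le\alpha_0:=C_k(\log\lambda/\lambda)^{(k-1)/2}$.

Use (6) with $M=\lceil100P\rceil$, and assume $Q\le1/\alpha_0$, since otherwise we are done. By (2) and Pinsker's inequality, gap $1/18$ implies total variation error at most $1/6$. When the codes are distinct, a successful generator therefore has

$$\hat\mu(E_{\rm new})\ge0.99/3-1/6>0.15.$$

Truncating it after $\lceil20Q\rceil$ calls loses probability at most $0.05$. Lemma C.5 then gives $4\lceil20Q\rceil\alpha_0\ge0.075-o(1)$, which is the claimed bound. $\square$

### C.7 Proof of Corollary 3.4

For a concave reward, $\mathcal R^{\mathrm c}=\mathcal R$. Everything except the one-call sampler follows from Proposition 3.1, Theorems 3.2 and 3.3, and (2).

Take cells of diameter at most $\eta=\eta_0/\lambda$, and define

$$I_a(\theta)=\mathrm{KL}(q_\theta\|q)+\lambda|z_a-\bar q_\theta|=\langle\theta,\bar q_\theta\rangle-\Lambda(\theta)+\lambda|z_a-\bar q_\theta|.$$

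Let $\theta$ maximise $\langle\theta,z_a\rangle-\Lambda(\theta)$ over $|\theta|\le\lambda$. Then either $z_a=\bar q_\theta$, or $|\theta|=\lambda$ and $z_a-\bar q_\theta$ is a positive multiple of $\theta$. In both cases,

$$I_a(\theta)=\langle\theta,z_a\rangle-\Lambda(\theta)\le-\log q_a+\lambda\eta.$$

The function $I_a$ is $2\lambda$-Lipschitz on this ball. With $\lambda^{C_k}$ calls, we can estimate $\Lambda$ and $\bar q_\theta$ on a $1/\lambda$-net. With probability at least $3/4$, this gives parameters $\theta_a$ with $I_a(\theta_a)\le-\log q_a+C$, and estimates $\hat I_a$ within 1 of $I_a(\theta_a)$.

Let $w$ maximise $\lambda\mathcal R(w)-\sum_aw_a\hat I_a$. The law $\hat\mu=\sum_aw_ap_{\theta_a}$ is sampled with one call. Because $\mathcal R$ is increasing and Lipschitz,

$$\mathcal R(T_\#\hat\mu)\ge\mathcal R\Big(\sum_aw_a\delta_{\bar q_{\theta_a}}\Big)\ge\mathcal R(w)-\sum_aw_a|z_a-\bar q_{\theta_a}|.$$

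Convexity of KL now gives

$$J(\hat\mu)\ge\lambda\mathcal R(w)-\sum_aw_aI_a(\theta_a)\ge\max J_q-\log N-C.$$

The claim follows from (4). $\square$

### C.8 Proof of Theorem 3.5

**Lower bound.** The set $\{0\le f\le1\}$ is convex and weak-* compact in $L^\infty(q)$. The expression $\sigma(f)-Bq_\rho(f)$ is affine in both $f$ and $\rho$, and weak-* continuous in $f$. Under these conditions, the minimax theorem (Fan, 1953) allows the infimum over $\rho$ to be exchanged with the supremum over $f$. Hence

$$\mathcal E(B)=\sup_{0\le f\le1}\Big\{\sigma(f)-B\sup_\theta q_\theta(f)\Big\}.$$

Fix $f$, and use (6) with $M=1$ and no preparation. The target $p^\sigma$ gives mass at least $\sigma(f)$ to points with code $U_1$. By Lemma C.5, an algorithm with $Q$ calls has, for some code, error at least

$$\sigma(f)-4Q\sup_\theta q_\theta(f)-(2Q+1)\kappa^m.$$

Let $m\to\infty$ and optimise over $f$. The worst-case error is at least $\mathcal E(4Q)$, so $B_\delta\le4Q_\delta$.

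**Upper bound.** Choose $1\le B<2B_\delta$ and $\rho$ with $\zeta=(\sigma-Bq_\rho)_+(K)<\delta$. Draw $\theta\sim\rho$, call $p_\theta$, and accept with probability $\min\{1,B^{-1}\mathrm d\sigma/\mathrm dq_\rho\}$, evaluated at the feature of the draw. Repeat at most $Q$ times.

Each trial succeeds with probability $(1-\zeta)/B\ge1/(2B)$. So all trials fail with some probability $\xi\le e^{-Q/2B}$.

The accepted feature law is $(\sigma\wedge Bq_\rho)/(1-\zeta)$, and the conditional law given the feature is that of $p$. The output law and $p^\sigma$ therefore share mass at least $\min\{1-\zeta,1-\xi\}$. The error is at most $\max\{\zeta,\xi\}$, which is below $\delta$ for $Q=\lceil4B_\delta\log(1/\delta)\rceil$. $\square$

### C.9 Proof of Theorem 3.6

Put $L_j(x)=e^{-\lambda|x-y_j|^2/2}$ and $Z_j=p(L_j)$. The mixture $\varrho=\frac1n\sum_jp_{\lambda,\lambda y_j}$ is sampled with one call, and all our calls are to $\varrho$. Define

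$$P_j=\frac{L_j/Z_j}{\sum_iL_i/Z_i},\qquad\text{so that}\qquad\varrho(P_j)=\frac1n.$$

**The optimiser.** For $c\in(0,\infty)^n$, set

$$G(c)=\varrho\big(\max_jc_jP_j\big),\qquad\mu_c=\frac{\max_jc_jP_j}{G(c)}\,\varrho,\qquad\Phi(c)=\log G(c)-\frac1n\sum_j\log c_j.$$

The function $\Phi$ is convex in $\log c$ and invariant under scaling. Since $G(c)\ge\max_jc_j/n$, it has a minimiser $c^*$ with $\max_jc_j^*=1$.

The subgradient condition at $c^*$ says that $\mu_{c^*}$ splits into $n$ pieces of mass $1/n$, with piece $j$ supported where $c_j^*P_j$ is maximal. Piece $j$ has mass at most $c^*_j/(nG(c^*))$, so $c_j^*\ge G(c^*)\ge1/n$. Hence $c^*$ lies in

$$\mathcal C=\{c\in[1/n,1]^n:\max_jc_j=1\}.$$

Put $g_j=\log(c_j^*/Z_j)$ and $V(x)=\max_j\{g_j-\frac\lambda2|x-y_j|^2\}$. Every $\mu$ satisfies

$$-\tfrac\lambda2W_2^2(\mu,\nu)\le\mu(V)-\tfrac1n\textstyle\sum_jg_j.$$

The splitting gives equality for $\mu_{c^*}\propto e^Vp$. By the Gibbs variational principle, $\mu^*=\mu_{c^*}$.

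On piece $j$, we have $\max_ic_i^*P_i/\max_ic_iP_i\le c_j^*/c_j$. Integrating the logarithm gives

$$\mathrm{KL}(\mu^*\|\mu_c)\le\Phi(c)-\Phi(c^*). \tag{7}$$

**Estimating the functions $P_j$.** The ratios $Z_i/Z_j$ need not be estimable, because the components of $\varrho$ need not overlap. We show that this does not matter. For $u\in\mathbb R^n$, put $P_j^u=e^{u_j}L_j/\sum_ie^{u_i}L_i$. Let $\delta=\varepsilon^2/(C_0n)$, with $C_0$ a large universal constant.

For fixed $j$, the subgraphs of the functions $P_j^u$ are positivity sets of functions in an $n$-dimensional vector space. They therefore have VC dimension at most $n$. For a $[0,1]$-valued class with this property, the expected uniform error of empirical means from $M$ samples is at most $C\sqrt{n/M}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). With $(n/\delta)^C$ samples, all these errors are at most $\delta/(2n^2)$, with probability at least $7/8$.

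Choose $u$ to minimise the empirical mean of $\log\sum_je^{u_j}L_j-\frac1n\sum_ju_j$. A minimiser exists because all $L_j$ are positive. At the minimiser, each $\hat P_j=P^u_j$ has empirical mean $1/n$. Hence

$$|\varrho(\hat P_j-P_j)|\le\delta/(2n^2).$$

Order the indices so that $e^{u_j}Z_j$ is non-increasing. At each $x$, the vector $\hat P(x)$ is obtained by reweighting $P(x)$ with these factors. Therefore $F_l=\sum_{j\le l}(\hat P_j-P_j)$ is nonnegative at every point. It follows that

$$\varrho\Big(\sum_j|\hat P_j-P_j|\Big)\le2\sum_l\varrho(F_l)\le\delta. \tag{8}$$

**The generator.** Use a fresh sample of size $(n/\delta)^C$, and let $\hat G(c)$ be the empirical mean of $\max_jc_j\hat P_j$. This integrand lies in $[0,1]$ and is 1-Lipschitz in $c$ for the supremum norm. Hoeffding's inequality on a net, together with (8), gives $|\hat G-G|\le2\delta$ on $\mathcal C$ with probability at least $7/8$.

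Let $\hat c$ minimise $\log\hat G(c)-\frac1n\sum_j\log c_j$ over $\mathcal C$. Since $G\ge1/n$ on $\mathcal C$, we have $\Phi(\hat c)-\Phi(c^*)\le Cn\delta$. By (7) and Pinsker's inequality, $\mathrm{TV}(\mu^*,\mu_{\hat c})\le C\sqrt{n\delta}$.

The generator proposes from $\varrho$ and accepts with probability $\max_j\hat c_j\hat P_j$. By (8), its acceptance rate is at least $1/n-\delta\ge1/(2n)$, and its law is within $Cn\delta$ of $\mu_{\hat c}$ in total variation. Taking $C_0$ large enough completes the proof. $\square$
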